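# The Weights of Bayesian Monte Carlo are Asymptotically Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian Monte Carlo replaces the equal weights $1/n$ of Monte Carlo by the weights that minimise a worst-case error. We determine the limiting distribution of these weights. For tensor product kernels of smoothness $\alpha$, including Matérn and weighted Sobolev kernels, the histogram of the rescaled weights $nw_i$ converges to $\mathcal N(1,2\alpha-1)$ whenever the prior lets at least two coordinates interact. The dimension is fixed and no jitter is added. The limit does not depend on the dimension, the length-scales or the coordinate weights. We deduce exact limits for the proportion of negative weights and for the stability constant, and show that the negative weights cannot be removed without loss. We also prove consistency for integrands that contain interactions excluded by the prior.

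## 1 Introduction

This paper asks what the weights of a probabilistic integrator look like. We answer the question for Bayesian Monte Carlo, in the spaces of mixed smoothness used by Briol et al. (2015).

**Context** Bayesian Quadrature (BQ; O'Hagan, 1991) conditions a Gaussian process on $n$ values of an integrand and integrates the result. With independent random states it is called Bayesian Monte Carlo (BMC; Rasmussen and Ghahramani, 2002). Briol et al. (2015) treat BQ as a re-weighting of an existing rule and bound its error without examining the new weights.

Several points in their paper nevertheless depend on those weights. Their Remark 2 discusses the value of non-uniform and negative weights, and their Sec. 4.4 expresses sensitivity to noise through a norm of the weight vector. Their Sec. 5.2.3 uses a prior that allows only pairwise interactions, for an integrand that has interactions of higher order. No worst-case bound applies to such an integrand, and it is not clear that re-weighting even preserves consistency.

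**Novel Contributions** Our main result (Thm. 1) is that, in probability,

$$\frac1n\sum_{i=1}^n\delta_{nw_i^{\rm BQ}}\ \Longrightarrow\ \mathcal N(1,\,2\alpha-1),$$

together with all absolute moments of order below two. Re-weighting therefore changes a typical Monte Carlo weight by an amount comparable to the weight itself. There are three consequences.

- A proportion $\Phi(-1/\sqrt{2\alpha-1})$ of the weights is negative, where $\Phi$ is the standard normal distribution function. Even so, $\sum_i|w_i^{\rm BQ}|$ has a finite, explicit limit.
- BMC is consistent for every integrand in $L^r$ with $r>2$, even when the function space of the prior is not dense in $L^2$ (Thm. 2).
- Every rule with non-negative weights on the same states is worse by at least a fixed factor (Thm. 3).

For the second moment we obtain the limit $2\alpha$ only after discarding a vanishing fraction of the weights.

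**Outline** Sec. 2 gives the assumptions and reviews earlier work. Sec. 3 states four lemmas and derives the theorems from them. Sec. 4 treats specific kernels and Sec. 5 lists open questions. The lemmas are proved in Appendix A.

## 2 Background

### 2.1 Set-up and Notation

Let $\Pi$ be uniform on $[0,1]^d$ and let $x_1,x_2,\dots$ be independent draws from $\Pi$. All probabilities refer to these states. For a kernel $k$ with reproducing kernel Hilbert space $\mathcal H=\mathcal H(k)$ and a signed measure $\nu$, put $\|\nu\|_{\rm op}=\sup_{\|f\|_{\mathcal H}\le1}|\nu[f]|$. The maximum mean discrepancy (MMD) of a weight vector is $e(w)=\|\Pi-\sum_iw_i\delta_{x_i}\|_{\rm op}$. Its minimiser is $w^{\rm BQ}$, and $e_n^2=e(w^{\rm BQ})^2$ is the posterior variance. With $K$ the kernel matrix,

$$e(w)^2=e_n^2+(w-w^{\rm BQ})^TK(w-w^{\rm BQ}).\tag{1}$$

We write $k\preceq k'$ if $k'-k$ is positive semi-definite. This order is preserved by products of kernels and implies the same order between MMDs.

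Let $\chi_h(x)=e^{2\pi\mathrm ih\cdot x}$. For $z\in\mathbb R^n$ put

$$\hat z(h)=\frac1n\sum_iz_i\chi_{-h}(x_i),\qquad|z|_r=\Big(\frac1n\sum_i|z_i|^r\Big)^{1/r}.$$

The trimmed norm $|z|_*$ is $|z|_2$ computed after setting to zero the $T_n=\lfloor n\exp(-(\log n)^{1/5})\rfloor$ entries of largest modulus. It satisfies $|z+z'|_*\le|z|_*+|z'|_2$. Constants $c,C$ may depend on $k$ and may change from line to line.

### 2.2 Tensor Product Kernels

Fix $\alpha\in\mathbb N$ and let $\mathcal H_\alpha$ be the Sobolev space of order $\alpha$ on $[0,1]$. Let $V_p$ consist of the functions in the periodic Sobolev space of order $\alpha$ whose Fourier coefficients vanish for $|h|<p$. It has finite codimension in $\mathcal H_\alpha$. We assume throughout:

**(A1)** $k(x,y)=\sum_{u\subseteq\{1,\dots,d\}}\gamma_u\prod_{j\in u}\eta_j(x_j,y_j)$ with $\gamma_u\ge0$. The constants belong to $\mathcal H$, and the order $s=\max\{|u|:\gamma_u>0\}$ is at least $2$.

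**(A2)** $V_1\subseteq\mathcal H(\eta_j)\subseteq\mathcal H_\alpha$, and $\|f\|_{\mathcal H(\eta_j)}/\|f^{(\alpha)}\|_2\to c_j\in(0,\infty)$ uniformly over $f\in V_p\setminus\{0\}$ as $p\to\infty$.

Absorbing constants into $\gamma$, we take $c_j=(2\pi)^{-\alpha}$. The matrix $K$ is almost surely invertible, since sums of tensor products of functions in $V_1$ can interpolate any data at states with distinct coordinates.

The weighted Sobolev kernel of Briol et al. (2015, Eqn. 42) satisfies (A2), because the ratio is constant on $V_1$. So does the Matérn kernel of smoothness $\alpha-\frac12$. Its squared norm is a multiple of $\|(\mathrm d/\mathrm dx+a)^\alpha f\|_2^2$ plus a quadratic form in $f(0),\dots,f^{(\alpha-1)}(0)$. On $V_p$ the lower-order terms are negligible, since $\|f^{(l)}\|_\infty\le Cp^{-1/2}\|f^{(\alpha)}\|_2$ for $l<\alpha$.

### 2.3 Existing Results

Negative BQ weights were observed by Huszár and Duvenaud (2012). The closest work to ours is Karvonen et al. (2019). They show that at least half of the weights are positive for totally positive kernels in one dimension, and conjecture a multivariate analogue. They also bound $\sum_i|w_i^{\rm BQ}|$ for Sobolev kernels in terms of fill distance and separation radius.

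Other work controls the weights by changing the rule, through a penalty (Bach, 2017) or by requiring positivity (Hayakawa, 2026; Neumayer et al., 2026). The error of random states under mixed smoothness was studied numerically by Oettershagen (2017) and bounded by Kämmerer et al. (2021). Mahsereci and Karvonen (2026) survey the field. We know of no earlier limit law for the BQ weights of these kernels at random states, nor of a proof that their stability constant stays bounded.

The effective ridge $\kappa$ used below comes from the theory of learning curves (Sollich and Halees, 2002). That theory treats eigenfunctions as Gaussian variables, and predicts that interpolation inflates noise by the exponent of eigenvalue decay (Mallinar et al., 2022), here $2\alpha$. Rigorous versions assume concentration properties of the features (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). We make no such assumption.

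## 3 Methods

We build explicit weights whose distribution is nearly Gaussian, and then show that the BQ weights must be close to them.

### 3.1 The Critical Frequencies

Put $\theta=1/(2\alpha)$ and $\beta=1-\theta$. Let $\Lambda_p$ be the set of $h\in\mathbb Z^d$ whose support $u$ has $|u|=s$ and $\gamma_u>0$, and whose non-zero entries have modulus at least $p$. Put $\lambda_h=\gamma_u\prod_{j\in u}|h_j|^{-2\alpha}$ on $\Lambda_p$ and $\lambda_h=0$ elsewhere. Define $k_p(x,y)=\sum_h\lambda_h\chi_h(x-y)$ and

$$\kappa=\kappa_n=\Big(\frac{A(\log n)^{s-1}}n\Big)^{2\alpha},\qquad q_h=\frac{\lambda_h}{\lambda_h+\kappa},\qquad|z|_Q^2=\sum_hq_h|\hat z(h)|^2,$$

where $A=A_0\,\pi\theta/\sin(\pi\theta)$ and $A_0=\frac{2^s}{(s-1)!}\sum_{|u|=s}\gamma_u^\theta$. We will often use the identity $(\lambda_h/\kappa)(1-q_h)=q_h$.

**Lemma 1** (Spectrum). *There are $\varepsilon_p\to0$ and, for each $p$, real continuous functions $\phi$ with $\|\phi\|_\infty\le1$ and summable numbers $\mu_\phi>0$ such that*

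$$(1-\varepsilon_p)k_p\preceq k\preceq(1+\varepsilon_p)k_p+\sum_\phi\mu_\phi\,\phi\otimes\phi.$$

*For fixed $p$ and $M$, as $n\to\infty$,*

$$\sum_hq_h\sim n,\qquad\sum_hq_h^2\sim\beta n,\qquad\#\{h:\lambda_h\ge M\kappa\}\le(M^{-\theta}+o(1))n,\qquad\sum_\phi\min(1,\mu_\phi/\kappa)=o(n).$$

### 3.2 Proof Techniques

Put $\xi^0_i=1$ and, for $\ell\ge1$,

$$\xi^\ell_i=n^{-\ell}\sum_{i_1,\dots,i_\ell}\ \sum_{h_1,\dots,h_\ell}\ \prod_{t=1}^\ell q_{h_t}\chi_{h_t}(x_{i_{t-1}}-x_{i_t}),\qquad i_0=i.$$

Here $i_0,\dots,i_\ell$ are distinct and $h_t\ne h_{t+1}$ for each $t$. These *path sums* are real, by the symmetry $h\mapsto-h$. Let $\xi_i^\ell[h]$ be the same sum with the added restriction $h_1\ne h$, which is void if $\ell=0$. Define

$$\zeta_h^\ell=\frac1n\sum_i\chi_{-h}(x_i)\,\xi_i^\ell[h],\qquad Z_h=\sum_{\ell<p}(-1)^\ell\zeta_h^\ell,$$

$$v=\sum_{\ell\le p}(-1)^\ell\xi^\ell,\qquad f_p=\sum_hq_hZ_h\chi_h.$$

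The vector $v$ is our candidate for $nw^{\rm BQ}$, and the real function $f_p$ will serve as a dual certificate. Expansions of this type are familiar from approximate message passing (Bayati et al., 2015).

**Lemma 2** (Path sums). *Fix $p$ and let $n\to\infty$.*

*(a) Every empirical moment of $v$ converges in probability to the corresponding moment of $\mathcal N(1,\beta+\dots+\beta^p)$.*

*(b) $\mathbb E\,\frac1n\sum_i(f_p(x_i)-1)^4\to3\beta^{2p}$.*

*(c) For deterministic $a_h$ with $0\le a_h\le Cq_h$,*

$$\mathbb E\sum_ha_h|Z_h|^2\le\frac{2\alpha}n\sum_ha_h+o(1),\qquad\mathbb E\sum_ha_h|\hat v(h)-(1-q_h)Z_h|^2\le\frac{\beta^p}n\sum_ha_h+o(1).$$

*(d) The measure $\nu=\Pi-\frac1n\sum_iv_i\delta_{x_i}$ satisfies $\mathbb E|\nu[f]|^2\le C_p\|f\|_2^2/n$ for all $f\in L^2(\Pi)$.*

After a correction at low frequencies, the weights $v/n$ give the next bound through Bayesian re-weighting (Briol et al., 2015, Lemma 1).

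**Lemma 3** (Re-weighting bound). $\limsup_n\mathbb E[e_n^2]/\kappa_n\le1$.

A small excess MMD need not force two weight vectors to be close, because $K$ is badly conditioned. The last lemma supplies the missing stability.

**Lemma 4** (Coercivity). *There is a constant $C$, independent of $p$, with the following property. For each fixed $p$, with probability tending to one, all $z\in\mathbb R^n$ satisfy*

$$|z|_*\le C|z|_Q\qquad\text{and}\qquad|z|_2\le(\log n)^C|z|_Q.$$

For fixed $1\le r<2$, Hölder's inequality on the trimmed entries gives $|z|_r\le|z|_*+(T_n/n)^{1/r-1/2}|z|_2$. On the event of Lemma 4, for large $n$, we therefore have

$$|z|_r\le2C|z|_Q\quad\text{for all }z\in\mathbb R^n.\tag{2}$$

### 3.3 Theoretical Results

**Theorem 1** (Gaussian weights). *Assume (A1) and (A2), and let $W\sim\mathcal N(1,2\alpha-1)$. Let $F$ be continuous with $|F(t)|\le C(1+|t|^r)$ for some $r<2$. Then*

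$$\frac1n\sum_{i=1}^nF(nw_i^{\rm BQ})\to\mathbb EF(W).$$

*In particular,*

$$\frac1n\#\{i:w_i^{\rm BQ}<0\}\to\Phi\Big(-\frac1{\sqrt{2\alpha-1}}\Big),\qquad\sum_i|w_i^{\rm BQ}|\to\mathbb E|W|.$$

*Moreover $|nw^{\rm BQ}|_*^2\to2\alpha$. All limits hold in probability.*

*Proof.* By a diagonal argument, let $p=p_n\to\infty$ so slowly that $C_p/n\to0$ and the countably many instances of Lemmas 1, 2 and 4 used below remain valid. Since $\sum_{\ell\ge1}\beta^\ell=2\alpha-1$, the empirical moments of $v$ then converge to those of $W$.

Write $z=nw^{\rm BQ}$ and

$$X=\sum_h\frac{\lambda_h}\kappa|\hat z(h)|^2,\qquad Y=\sum_hq_h(1-q_h)|Z_h|^2,\qquad S=\sum_hq_hZ_h\overline{\hat z(h)}=\frac1n\sum_iz_if_p(x_i).$$

Lemma 1 gives $(1-\varepsilon_p)X\le e_n^2/\kappa$, so $\mathbb EX\le1+o(1)$ by Lemma 3. Lemma 2(c) gives $\mathbb EY\le2\alpha(1-\beta)+o(1)=1+o(1)$.

Since $|z|_Q^2\le X$, Eqn. 2 shows that $|z|_{4/3}=O_P(1)$. Hölder's inequality and Lemma 2(b) then give $S=\sum_iw_i^{\rm BQ}+o_P(1)$. Also $|1-\sum_iw_i^{\rm BQ}|\le e_n\|1\|_{\mathcal H}$. Hence $S\to1$ in probability.

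Expanding the square gives

$$\Delta:=\sum_h\frac{\lambda_h}\kappa\big|\hat z(h)-(1-q_h)Z_h\big|^2=X+Y-2S.$$

Thus $X+Y\ge\max(2S,0)$, and the negative part of $X+Y-2$ tends to zero in mean. As $\mathbb E(X+Y)\le2+o(1)$, it follows that $X+Y\to2$ in mean and $\Delta\to0$ in probability. Using $q_h\le\lambda_h/\kappa$ and Lemma 2(c), we obtain $|z-v|_Q\le\sqrt\Delta+o_P(1)$. Lemma 4 and Eqn. 2 now give, in probability,

$$|z-v|_r\to0\quad(1\le r<2),\qquad|z-v|_*\to0.\tag{3}$$

The empirical law of $z$ therefore converges to that of $W$ in every Wasserstein distance of order $r<2$. This proves the first three limits.

For the last, $|z|_*\le|z-v|_*+|v|_2\to\sqrt{2\alpha}$. Conversely, $|z|_*^2\ge\frac1n\sum_i\min(z_i^2,M)-MT_n/n$ for every $M$, and we let $n$ and then $M$ tend to infinity. □

**Theorem 2** (Consistency outside the prior). *Assume (A1) and (A2). If $f\in L^r(\Pi)$ for some $r>2$, then $\sum_iw_i^{\rm BQ}f(x_i)\to\Pi[f]$ in probability.*

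*Proof.* Take $p=p_n$ as above and let $r'<2$ be conjugate to $r$. The error is at most $|\nu[f]|+|z-v|_{r'}\,|(f(x_i))_i|_r$. Apply Lemma 2(d), Eqn. 3 and the law of large numbers. □

**Theorem 3** (Negative weights are needed). *Assume (A1) and (A2). There are $c,c'>0$ such that, with probability tending to one,*

$$e(w)^2\ge e_n^2\Big(1+c\Big(\sum_i|w_i-w_i^{\rm BQ}|\Big)^2\Big)\quad\text{for all }w\in\mathbb R^n,$$

*and $e(w)\ge(1+c')e_n$ for all $w$ with non-negative entries.*

*Proof.* In the proof of Thm. 1 we have $S\le\sqrt{XY}$, so $(\sqrt X-\sqrt Y)^2\le\Delta$ and $X\to1$ in probability. The ratio $e_n^2/\kappa$ is at least $(1-\varepsilon_p)X$ and has mean at most $1+o(1)$, so it also tends to one in probability.

By Eqn. 1, Lemma 1 and Eqn. 2,

$$e(w)^2-e_n^2\ge(1-\varepsilon_p)\,\kappa\,|n(w-w^{\rm BQ})|_Q^2\ge c\kappa\Big(\sum_i|w_i-w_i^{\rm BQ}|\Big)^2.$$

If $w\ge0$, the last sum is at least $\sum_i[-w_i^{\rm BQ}]_+$, which tends to $\mathbb E[-W]_+>0$. □

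**Remark 1.** *The condition $s\ge2$ cannot be dropped. For $d=1$ and $k=1+\sum_{h\ne0}h^{-2}\chi_h(x-y)$, the BQ weights are proportional to those of the periodic trapezoid rule. They are all positive, and their limit law is Gamma with shape $2$ and mean $1$. When $s\ge2$, each state interacts with others through boxes of about $(\log n)^{s-1}$ different shapes, and averaging over these shapes produces the Gaussian law.*

## 4 Results for Specific Kernels

**Matérn kernels** Table 1 evaluates Thm. 1 for tensor products of the Matérn kernels in Briol et al. (2015, Appendix J). The values hold for all $d\ge2$ and all fixed length-scales.

| $\alpha$ | Matérn smoothness | Law of $nw_i^{\rm BQ}$ | Proportion negative | Sum of absolute weights |
|---|---|---|---|---|
| 1 | 1/2 | $\mathcal N(1,1)$ | 0.159 | 1.17 |
| 2 | 3/2 | $\mathcal N(1,3)$ | 0.282 | 1.61 |
| 3 | 5/2 | $\mathcal N(1,5)$ | 0.327 | 1.96 |
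| 4 | 7/2 | $\mathcal N(1,7)$ | 0.353 | 2.26 |

Table 1: Limits as $n\to\infty$.

The last column is the worst-case amplification of bounded errors in the function values. For independent noise of constant variance, Thm. 1 shows that these weights transmit asymptotically at least $2\alpha$ times the variance that equal weights do.

**Order two weights** The random effects example of Briol et al. (2015, Sec. 5.2.3) has $d=50$, $\alpha=1$ and $s=2$. The posterior mean is then a sum of bivariate functions. It cannot converge in $L^2$ to an integrand with higher interactions, so their regression bound does not tend to zero. Thm. 2 shows that, with Monte Carlo states, its integral still converges to the correct value. The digital nets used in their experiment are not covered.

## 5 Conclusion

Under mixed smoothness, the weights of BMC follow a Gaussian law determined by the smoothness alone. Several questions remain.

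**Theory**

- We expect $n\sum_i(w_i^{\rm BQ})^2\to2\alpha$ without trimming, but have proved only the lower bound.
- In Thm. 2 we conjecture a central limit theorem at rate $n^{-1/2}$, with variance $2\alpha$ times the squared $L^2$ distance from $f$ to $\mathcal H$.

**Methodology**

- Our error terms decay only like powers of $1/\log n$, so finite-sample corrections may be substantial.
- The corresponding laws for Markov chain and Quasi Monte Carlo states remain to be found.

## A Proof of Theoretical Results

### A.1 Proof of Lemma 1

The inclusions in (A2) are continuous by the closed graph theorem. Hence $V_p$ is closed and of finite codimension in $\mathcal H(\eta_j)$. It follows that $\eta_j=\eta_{j,p}+\eta_{j,p}'$, where $\eta_{j,p}$ reproduces $V_p$ and $\eta'_{j,p}$ has finite rank. By (A2), $\eta_{j,p}$ lies between two multiples of $\sum_{|h|\ge p}|h|^{-2\alpha}\chi_h(x-y)$, with factors tending to one as $p\to\infty$.

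Expand the products in (A1). The terms with $s$ factors of the form $\eta_{j,p}$ sum to a kernel between $(1-\varepsilon_p)k_p$ and $(1+\varepsilon_p)k_p$. Every other term has at most $s-1$ such factors. Bounding those factors by their sine and cosine series produces the functions $\phi$ and the numbers $\mu_\phi$.

Recall that $\#\{h\in\mathbb N^l:\prod_jh_j\le T\}\sim T(\log T)^{l-1}/(l-1)!$. With $T=t^{-\theta}$ and $t\to0$, this gives

$$N(t):=\#\{h:\lambda_h\ge t\}\sim A_0T(\log T)^{s-1},\qquad\#\{\phi:\mu_\phi\ge t\}=O\big(T(\log T)^{s-2}\big).$$

Integrating the second count over $t\in(0,\kappa)$ gives $\sum_\phi\min(1,\mu_\phi/\kappa)=O(n/\log n)$.

The first count gives $N(\kappa t)/n\to t^{-\theta}\sin(\pi\theta)/(\pi\theta)\le t^{-\theta}$, with dominating function $Ct^{-\theta}(1+|\log t|)^{s-1}$. Finally,

$$\sum_hq_h=\int_0^\infty\frac{N(\kappa t)}{(1+t)^2}\,\mathrm dt,\qquad\sum_hq_h^2=\int_0^\infty\frac{2t\,N(\kappa t)}{(1+t)^3}\,\mathrm dt.$$

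With $t^{-\theta}$ in place of $N(\kappa t)$, these integrals equal $\pi\theta/\sin(\pi\theta)$ and $\beta\pi\theta/\sin(\pi\theta)$. □

### A.2 Counting Flows

Let $\Gamma$ be a connected directed multigraph with $m$ edges, $b$ vertices and cycle rank $g=m-b+1$. A *flow* assigns $h_e\in\mathbb Z^d$ to each edge so that inflow equals outflow at every vertex. If the vertices carry independent uniform states, then $\mathbb E\prod_e\chi_{h_e}(x_{{\rm tail}(e)}-x_{{\rm head}(e)})$ is $1$ for a flow and $0$ otherwise.

A flow vanishes on bridges and restricts to a flow on each block (maximal connected subgraph without a cut vertex). It is determined by its $g$ values on any *cotree*, meaning the complement of a spanning tree.

For a set $u$ with $|u|=s$, define the layer

$$S_j=\Big\{h:\operatorname{supp}h=u,\ \sum_{l\in u}\lfloor\log_2|h_l|\rfloor=j\Big\},\qquad|S_j|=2^{s+j}\binom{j+s-1}{s-1}.$$

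**Lemma 5.** *Let $j\ge1$ and let $\Gamma$ be a single block with $g\ge2$. The number of flows with all values in $S_j$ is at most $|S_j|^g(Cg^3/j)^{(s-1)(g-1)}$.*

*Proof.* Since $S_j=-S_j$, we may suppress vertices of degree two. At most $3g-3$ edges remain. Fix the levels $m_{e,l}=\lfloor\log_2|h_{e,l}|\rfloor$, and for a cotree $F$ put $m_l(F)=\sum_{e\in F}m_{e,l}$. Choosing a cotree separately for each coordinate, we see that at most $2^{sg+\sum_l\min_Fm_l(F)}$ flows have these levels.

Every cotree has $\sum_lm_l(F)=jg$. Evaluate the other coordinates at a cotree that maximises $m_l$. This gives, for each $l$,

$$\sum_{l'}\min_Fm_{l'}(F)\le jg-\Big(\max_Fm_l(F)-\min_Fm_l(F)\Big).$$

Any two edges $e,e'$ of a block lie on a common cycle, so some pair of cotrees differs exactly by exchanging $e$ and $e'$. The bracket is therefore at least $|m_{e,l}-m_{e',l}|$. Writing $R$ for the largest such difference over $e,e',l$, the number of flows with the given levels is at most $2^{(s+j)g-R}$.

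At most $\binom{j+s-1}{s-1}(2R+1)^{3(s-1)(g-1)}$ arrays of levels have a given $R$. Sum over $R$, using $\sum_R2^{-R}(2R+1)^a\le(Ca)^a$ and $\binom{j+s-1}{s-1}\ge(j/s)^{s-1}$. □

A *cactus* is a connected graph in which each edge lies on exactly one cycle, with loops counted as cycles. Cacti play a similar part in the traffic theory of random matrices (Male, 2020).

**Lemma 6.** *For fixed $\Gamma$ and $p$, the sum of $\prod_eq_{h_e}$ over all flows is $O(n^g)$. It is $o(n^g)$ unless $\Gamma$ is a cactus.*

*Proof.* Sum over the values on a cotree and bound the remaining factors by one. This gives $O(n^g)$. If $\Gamma$ has a bridge, the sum vanishes because $q_0=0$.

Lemma 5 applied to four parallel edges gives $\|\sum_{h\in S_j}\chi_h\|_4\le C|S_j|^{3/4}(1+j)^{-1/2}$, since $s\ge2$. On $S_j$ we have $q_h\le C\min(1,2^{-2\alpha j}/\kappa)$, and the $L^4$ norm is monotone in non-negative Fourier coefficients. Summing over $u$ and $j$, the layers with $|S_j|\asymp n$ dominate. Hence

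$$\|q*q\|_{\ell^2}=\Big\|\sum_hq_h\chi_h\Big\|_4^2=O(n^{3/2}/\log n).$$

Suppose $\Gamma$ has no bridge and is not a cactus. Then some edge of the spanning tree lies on two fundamental cycles. It carries $\pm h\pm h'+h''$, where $h,h'$ are two cotree values and $h''$ depends only on the others. By Cauchy–Schwarz,

$$\sum_{h,h'}q_hq_{h'}q_{\pm h\pm h'+h''}\le\|q*q\|_{\ell^2}\|q\|_{\ell^2}=o(n^2),$$

uniformly in $h''$. □

### A.3 Proof of Lemma 2

**Moments.** Expand the mean of a product of path sums that all start at $i$. Group the index tuples by their pattern of coincidences. Each pattern is a multigraph rooted at $i$, with one edge for each step of each path. It has $(1+o(1))n^{b-1}$ labellings and a prefactor $n^{-m}$. It thus contributes $(1+o(1))n^{-g}$ times a sum over the flows that obey $h_t\ne h_{t+1}$ along each path. By Lemma 6, only cacti matter.

In a cactus a flow is constant around each cycle, so a path cannot take two consecutive steps in the same cycle. Call the vertex of a cycle nearest the root its *top*. By induction along a path, every step starts at the top of its cycle. In particular, a path never returns to the root.

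Every edge is a step of some path, so every cycle has length two and the graph is a doubled tree. The two paths that use a doubled edge at the root are the only ones that can reach the subtree below it. Both must use every doubled edge there, so they have the same vertices.

The surviving patterns are therefore the pairings of paths of equal length, and a pair of length $\ell$ contributes $(n^{-1}\sum_hq_h^2)^\ell+o(1)\to\beta^\ell$. By Wick's formula, the joint moments of $\xi_i^1,\dots,\xi_i^p$ converge to those of independent centred Gaussians with variances $\beta,\dots,\beta^p$.

With two distinct roots, the disconnected patterns give the product of the means, up to $o(1)$. A connected pattern has $O(n^{b-2})$ labellings and contributes $O(1/n)$. The empirical moments thus have vanishing variance, which proves (a).

**The certificate.** The sum $\sum_hq_h\zeta_h^\ell\chi_h(x_i)$ is a path sum of length $\ell+1$ in which $i$ may equal one of $i_1,\dots,i_{\ell+1}$. There are three kinds of term.

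- Terms with no such coincidence give $\xi_i^{\ell+1}$.
- Terms with $i_1=i$ give $n^{-1}\sum_hq_h\xi_i^\ell[h]$. This is $\xi_i^\ell$ with each coefficient multiplied by $1+o(1)$, uniformly.
- The remaining terms are paths that return to the root. They admit no cactus pattern, so their moments tend to zero.

Hence the sum equals $\xi_i^{\ell+1}+\xi_i^\ell+o(1)$ in $L^4$. Summing with alternating signs gives $f_p(x_i)=1-(-1)^p\xi_i^p+o(1)$ in $L^4$, which proves (b).

**Fourier coefficients.** Separating the terms with $h_1=h$ gives $\widehat{\xi^\ell}(h)=\zeta_h^\ell+(1-\ell/n)q_h\zeta_h^{\ell-1}$ for $\ell\ge1$. Therefore

$$\hat v(h)=(1-q_h)Z_h+(-1)^p\zeta_h^p+\frac{q_h}n\sum_{\ell<p}(-1)^\ell(\ell+1)\zeta_h^\ell.\tag{4}$$

A pattern in $\mathbb E\sum_ha_h\zeta_h^\ell\overline{\zeta_h^{\ell'}}$ consists of two paths, starting at $i$ and $i'$, together with a link from $i'$ to $i$ that carries $h$. Its normalisation is again $n^{-g}$, so only cacti matter.

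If $i\ne i'$, the restrictions on the first steps force both paths to move away from the cycle containing the link. The other edges of that cycle would then lie on no path, which is impossible. So $i=i'$, the link is a loop, and the paths are paired as before. This gives

$$\mathbb E\sum_ha_h\zeta_h^\ell\overline{\zeta_h^{\ell'}}=1_{\{\ell=\ell'\}}\frac{\beta^\ell}n\sum_ha_h+o(1).$$

Together with Eqn. 4 and $\sum_{\ell\ge0}\beta^\ell=2\alpha$, this proves (c).

For $(h,\ell)\ne(0,0)$, the variable $\zeta_h^\ell$ is $n^{-\ell-1}$ times the sum of one function over all $(\ell+1)$-tuples of distinct states. That function has mean zero in each argument and squared $L^2$ norm at most $(\sum_hq_h^2)^\ell$. Only tuples with the same underlying set are correlated, so $\mathbb E|\zeta_h^\ell|^2\le C_\ell/n$. By Eqn. 4, $\mathbb E|\nu[\chi_h]|^2\le C_p/n$ for all $h$, including $h=0$.

The law of $\nu$ is invariant under translations modulo one, so the variables $\nu[\chi_h]$ are orthogonal. This proves (d) for trigonometric polynomials, and Fatou's lemma extends it to $L^2$. □

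### A.4 Proof of Lemma 3

We correct the low frequencies using a small fraction of the states. The argument for the next lemma is a multilevel recursion in the manner of Krieg (2019).

**Lemma 7.** *For real $\rho\in L^2(\Pi)$ and $m\ge2$ independent uniform states $y_i$,*

$$\mathbb E\inf_w\Big\|\rho\,\Pi-\sum_{i\le m}w_i\delta_{y_i}\Big\|_{\rm op}^2\le C\kappa_m\|\rho\|_2^2.$$

*Proof.* Let $P_l$ project $L^2[0,1]$ onto the piecewise polynomials of degree at most $\alpha$ on dyadic intervals of length $2^{-l}$, and put $P_{-1}=0$. For $f\in\mathcal H_\alpha$ we have $P_lf\to f$ uniformly. The Jackson inequality and the identity $\mathcal H_\alpha=B^\alpha_{2,2}$ (see DeVore and Lorentz, 1993) give

$$\sum_l4^{\alpha l}\|(P_l-P_{l-1})f\|_2^2\le C\|f\|_{\mathcal H_\alpha}^2.$$

An orthonormal basis of the range of $P_l-P_{l-1}$ has sum of squares at most $C2^l$ at every point.

Take tensor products of these bases, with at most $s$ non-zero levels, and let $\Psi_j$ collect those of total level $j$. They form an orthonormal system with $\sum_{\psi\in\Psi_j}\psi^2\le d_j:=C2^j(j+1)^{s-1}$. Since $\preceq$ is preserved by products, every finite signed measure $\tau$ satisfies

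$$\|\tau\|_{\rm op}^2\le C\|\tau\|_\Psi^2,\qquad\|\tau\|_\Psi^2:=\sum_j4^{-\alpha j}\sum_{\psi\in\Psi_j}\tau[\psi]^2.$$

Let $a(m)\le1$ be the supremum over $\|\rho\|_2=1$ of the expectation in the lemma, with $\|\cdot\|_\Psi$ in place of $\|\cdot\|_{\rm op}$. For such $\rho$, the measure $\tau=\rho\Pi-\frac1m\sum_i\rho(y_i)\delta_{y_i}$ has $\mathbb E\sum_{\psi\in\Psi_j}\tau[\psi]^2\le d_j/m$.

Put $\delta=4^{-\alpha-1}$. For large $m$, let $J$ be maximal with $\sum_{j\le J}d_j\le\delta m$, and set $\rho'=\sum_{j\le J}\sum_{\psi\in\Psi_j}\tau[\psi]\psi$. Then $\mathbb E\|\rho'\|_2^2\le\delta$ and $\mathbb E\|\tau-\rho'\Pi\|_\Psi^2\le C\kappa_m$.

Spending $m$ further states on $\rho'$ gives $a(2m)\le2\delta a(m)+C\kappa_m$. Since $\kappa_m\le4^\alpha\kappa_{2m}$,

$$a(2m)/\kappa_{2m}\le\tfrac12\,a(m)/\kappa_m+C.$$

So $a(m)/\kappa_m$ is bounded along powers of two, and hence for all $m$ by monotonicity of $a$. □

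Now fix $p$ and $M>1$, and take $\nu$ from Lemma 2(d). Let $U_0$ be spanned by the $\chi_h$ with $\lambda_h\ge M\kappa$. Let $U$ be spanned by $U_0$ and the $\phi$ with $\mu_\phi\ge\kappa$. Write $U=U_0\oplus U_1$, orthogonally in $L^2$, so that $\dim U_1=o(n)$.

Let $\rho\in U$ represent $\nu$ on $U$ and put $\nu'=\nu-\rho\Pi$. Then $\nu'[f]=\nu[f-P_Uf]$. Lemma 1 and Lemma 2(c,d) give

$$\mathbb E\|\rho\|_2^2\le\mathbb E\sum_{\lambda_h\ge M\kappa}|\hat v(h)|^2+\frac{C_p\dim U_1}n\le CM^{-\theta}+o(1),$$

with $C$ independent of $p$ and $M$. By Lemma 1,

$$\|\nu'\|_{\rm op}^2\le(1+\varepsilon_p)\sum_{0<\lambda_h<M\kappa}\lambda_h\big|\nu[\chi_h]-\nu[P_{U_1}\chi_h]\big|^2+\sum_{\mu_\phi<\kappa}\mu_\phi\,\nu'[\phi]^2.$$

By Lemma 2(d), the last sum has mean $o(\kappa)$. The same lemma gives

$$\mathbb E\sum_{\lambda_h<M\kappa}\lambda_h|\nu[P_{U_1}\chi_h]|^2\le M\kappa\,C_p\dim U_1/n=o(\kappa).$$

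For the main term, put $a_h=(\lambda_h/\kappa)1_{\{\lambda_h<M\kappa\}}\le(1+M)q_h$. We have $\frac{2\alpha}n\sum_ha_h(1-q_h)^2\le1+o(1)$. Lemma 2(c) and the triangle inequality then give

$$\big(\mathbb E\|\nu'\|_{\rm op}^2/\kappa\big)^{1/2}\le\sqrt{1+\varepsilon_p}\,\Big(1+\sqrt{(1+M)\beta^p}\Big)+o(1).$$

Apply Lemma 7 to $\rho$, with $m\sim\epsilon n$ further states. The BQ weights on all $n+m$ states do at least as well as the combined rule, so

$$\big(\mathbb E[e_{n+m}^2]/\kappa_n\big)^{1/2}\le\sqrt{1+\varepsilon_p}\,\Big(1+\sqrt{(1+M)\beta^p}\Big)+C\epsilon^{-\alpha}M^{-\theta/2}+o(1).$$

Let $n$, $p$ and $M$ tend to infinity, in that order. Since $\kappa_n/\kappa_{n+m}\to(1+\epsilon)^{2\alpha}$, letting $\epsilon\to0$ completes the proof. □

### A.5 Proof of Lemma 4

Fix $u$ with $|u|=s$ and $\gamma_u>0$. Relabel the coordinates so that $1,2\in u$.

**Step 1: few eigenvalues are small.** Let $j$ be minimal with $|S_j|\ge1200n$, so that $j\asymp\log n$. Split $S_j\cap\Lambda_p$ into $S^0$ and $S^1$ according to whether $h_1$ is even or odd. Each class has $(\frac12+o(1))|S_j|$ elements. On both, $q_h\ge c$ with $c$ independent of $p$.

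For $a\in\{0,1\}$ write $|S^a|=Bn$, so that $576\le B\le C$ for large $n$. Define the real positive semi-definite matrix

$$G^a_{ii'}=\frac1{Bn}\sum_{h\in S^a}\chi_h(x_i-x_{i'}).$$

It has unit diagonal, and

$$n^{-1}z^TG^az\le C|z|_Q^2.\tag{5}$$

Expand $\mathbb E\operatorname{tr}(G^a-I)^\ell$ over patterns of closed walks of length $\ell$ without loops. Define the *excess* $\omega$ of a graph as the sum of $g-1$ over its blocks other than bridges. Suppose $\ell^3=o(j)$. Flows factor over blocks, so by Lemma 5 a pattern with $b$ vertices contributes at most

$$n^b(Bn)^{-\ell}(Bn)^{\ell-b+1}(C\ell^3/j)^\omega=nB^{-(b-1)}(C\ell^3/j)^\omega.$$

We count patterns by an encoding in the style of Füredi and Komlós (1981). Draw the walk one edge at a time. Each step is of one of three types.

1. It visits a new vertex, and so creates a bridge.
2. It visits an old vertex that is joined to the current one by a path of bridges.
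3. It visits any other old vertex.

A step to an old vertex merges the blocks between its endpoints. It raises the excess by the number of those blocks that are not bridges. There are therefore at most $\omega$ steps of type 3, each with at most $\ell$ possible targets.

At any time, every bridge separates the start of the walk from its current end, so the bridges are linearly ordered. The target of a type 2 step is thus determined by the positive number of bridges that it destroys. These numbers sum to at most $b-1\le\ell$.

Hence at most $3^\ell2^\ell\ell^\omega$ patterns have excess $\omega$, and each satisfies $\ell\le2(b-1)+\omega$. For an even $\ell\sim4(\log n)^{1/5}$ and large $n$,

$$\mathbb E\operatorname{tr}(G^a-I)^\ell\le n\Big(\frac6{\sqrt B}\Big)^\ell\sum_{\omega\ge0}\Big(\frac{C\sqrt B\,\ell^4}j\Big)^\omega\le2n\,4^{-\ell}.$$

Each eigenvalue in $[0,\frac12]$ contributes at least $2^{-\ell}$ to the trace. By Markov's inequality, with probability tending to one, each $G^a$ has at most $D=\lfloor n\exp(-2(\log n)^{1/5})\rfloor$ such eigenvalues.

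**Step 2: the trimmed bound.** Generate $x_i$ from an independent uniform $x_i'$ and an independent fair sign $\sigma_i$, by shifting the first coordinate by $\frac12$ modulo one when $\sigma_i=-1$. Then

$$G^0(x)=G^0(x'),\qquad G^1_{ii'}(x)=\sigma_i\sigma_{i'}G^1_{ii'}(x').$$

Let $E^a$ be the span of the eigenvectors of $G^a(x')$ with eigenvalue at most $\frac12$. Condition on $x'$, assuming $\dim E^a\le D$ for both $a$. By Eqn. 5, every $z$ admits $y\in E^0$ and $y'\in E^1$ with

$$|z-y|_2+|z-\sigma y'|_2\le C|z|_Q,\tag{6}$$

where $\sigma y'$ is the entrywise product.

We now count sign patterns, as in Vapnik and Chervonenkis (1971). Let $(y,y',t)$ range over $E^0\times E^1\times(0,\infty)$. The $3n$ linear forms $y_i-t$, $y_i+t$ and $y_i'$ take at most $(Cn/D)^{2D+1}=e^{o(T_n)}$ patterns of signs in $\{-,0,+\}$. Each pattern determines the set $I=\{i:|y_i|>t\}$ and the signs of $y_iy_i'$ on $I$.

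If $|I|>T_n$, Hoeffding's inequality shows that $\sigma_iy_iy_i'\le0$ on at least a quarter of $I$, except with probability $e^{-T_n/8}$. At those indices $|y_i-\sigma_iy_i'|>t$. By a union bound, with probability tending to one, all $(y,y',t)$ satisfy

$$\big[\#\{i:|y_i|>t\}-T_n\big]_+\le4\,\#\{i:|y_i-\sigma_iy_i'|>t\}.$$

Integrating against $2t\,\mathrm dt$ gives $|y|_*\le2|y-\sigma y'|_2$. With Eqn. 6, this proves $|z|_*\le C|z|_Q$.

**Step 3: the untrimmed bound.** We use only the frequencies $ph$ with $\operatorname{supp}h=u$. They lie in $\Lambda_p$ and satisfy $1/q_{ph}\le C_p(1+\kappa\prod_{l\in u}|h_l|^{2\alpha})$. The states $\tilde x_i=px_i\bmod1$ are independent and uniform.

Choose $J$ with $2^J\asymp n(\log n)^2$. Say that $i'\ne i$ *obstructs* $i$ at shape $a\in\{0,\dots,J\}$ if $\tilde x_i$ and $\tilde x_{i'}$ are within periodic distance $2^{-a}$ in the first coordinate and $2^{a-J}$ in the second. The shapes at which $i'$ obstructs $i$ form an interval. This interval contains $L$ given consecutive shapes with probability at most $8\cdot2^{-J-L}$.

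If $i$ is obstructed at every shape, then $\{0,\dots,J\}$ splits into consecutive intervals that are obstructed by distinct states. With $\delta=8n2^{-J}$, this has probability at most

$$\sum_{t\ge1}\binom J{t-1}\delta^t\,2^{-J-1}=2^{-J-1}\delta(1+\delta)^J=o(1/n).$$

So, with probability tending to one, every $i$ has an unobstructed shape $a_i$.

Take a smooth $\Theta$ supported in $(-\frac12,\frac12)$ with $\Theta(0)=1$ and $\int\Theta=0$. Let $\Theta_i$ be the periodised product of copies of $\Theta$ in the coordinates $u$, centred at $\tilde x_i$, with widths $2^{-a_i},2^{a_i-J},1,\dots,1$. Then $\Theta_i(\tilde x_{i'})=\delta_{ii'}$, and functions $\Theta_i$ of the same shape have disjoint supports.

The interpolant $f=\sum_iz_i\Theta_i$ has Fourier coefficients $f_h$ only at frequencies with support $u$. Grouping its terms by shape and using Parseval's identity,

$$\sum_h\frac{|f_h|^2}{q_{ph}}\le C_p(J+1)\,2^{-J}\big(1+\kappa4^{\alpha J}\big)\sum_iz_i^2\le(\log n)^{2C}|z|_2^2$$

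for large $n$, with $C$ independent of $p$. Finally, by Cauchy–Schwarz,

$$|z|_2^2=\frac1n\sum_iz_if(\tilde x_i)=\sum_hf_h\overline{\hat z(ph)}\le(\log n)^C\,|z|_2\,|z|_Q.\qquad\square$$
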